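# A 1–2–3 Law for Positive Random Features: Optimal Linearization of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel $e^{x^\top y}$ by an inner product of feature vectors, usually nonnegative so that the attention weights remain probabilities. For inputs with $\|x\|^2,\|y\|^2\le\beta$, the smallest worst-case variance of an unbiased positive feature was known only to lie between $e^{2\beta}$ and $e^{6\beta}$. We prove that in high dimension it is $e^{3\beta}$, up to a polynomial factor. The smallest worst-case relative variance is $e^{2\beta}$. Both are square roots of the Performer's rates. Altogether, $e^{(1+o(1))\beta}$ positive features are necessary and sufficient for unbiased estimation with small absolute error, $e^{(2+o(1))\beta}$ for small relative error, and $e^{(3+o(1))\beta}$ for reproducing softmax attention on every context. The last lower bound also covers learned feature maps. Our construction integrates out a bridge variable between query and key, then re-embeds the inputs so that the resulting function of their inner product is exactly exponential.

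## 1 Introduction

Positive features let a Transformer compress a context of any length into a state of fixed size. If $e^{x^\top y}$ is close to $f(x)^\top g(y)$, the keys can be summed before the query arrives. If $f$ and $g$ are nonnegative, the output is still an average of the values. The cost is variance: for the features of the Performer (Choromanski et al., 2021), it reaches order $e^{6\beta}$ on the ball of squared radius $\beta$. Later designs tune these features within parametric families. To our knowledge, it has remained open how well *any* positive feature map can do, and whether positivity itself has an exponential cost. This paper answers both questions.

We combine two ideas. The *first* comes from Che and Eysenbach (2025), who relate two unpaired modalities by integrating out a third, "bridge" modality. Their integral depends only on the norm of the sum of the two representations, so it is an increasing function of their inner product. This link function need not be exponential. That suggests choosing the bridge for its variance and worrying about the link afterwards. The *second* idea, due to Krivine (1979), is that an unwanted link can be undone by mapping the inputs into tensor powers. We find a bridge whose link can be undone exactly, at no exponential cost.

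The *first part* of the paper gives this construction and matching lower bounds (Theorem 1). The *second part* gives a version that takes polynomial time per feature, and shows that the existing exponential families cannot reach the optimum.

## 2 Related Work

Random features originate with Rahimi and Recht (2007), and linear attention with Katharopoulos et al. (2020). The Performer's positive features have been refined with quadratic terms in the exponent (Likhosherstov et al., 2022; 2023), coupled samples (Reid et al., 2023), and importance sampling (Sernau et al., 2024). Choromanski et al. (2022) proposed worst-case relative error as a criterion. Their signed hybrid features reduce the relative variance from order $e^{4\beta}$ to order $e^{4\beta}/\beta$.

The closest work is by Otsuka et al. (2026). They prove that the minimax variance of an unbiased feature of arbitrary sign is $\Theta(e^{2\beta})$, attained by trigonometric features, and note that the Performer's is $\Theta(e^{6\beta})$. Opazo (2026) proves exponential rank lower bounds for nonnegative kernel attention on a Boolean selection task. Neither work determines the optimal exponent for positive features.

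Several of our tools have precedents. Exponents of the form $1/(1+r)$ arise for spherical cap filters (Becker et al., 2016). Hashing has been combined with polynomial embeddings by Aumüller et al. (2018), and used to estimate kernel sums by Charikar and Siminelakis (2019). Our relative-variance lower bound is the standard trace argument (Alon, 2009), which Otsuka et al. and Opazo also use. Our lower bound for all contexts uses the proof of property $(\tau)$ by Maurey (1991). It tests each feature on oppositely aligned inputs, as do the converses for exact common information of Yu and Tan (2020) and Yu (2026).

## 3 Preliminaries

### 3.1 Problem Statement

Fix $\beta\ge1$. Let $\mathcal B=\{x\in\mathbb R^d:\|x\|^2\le\beta\}$ and $K(x,y)=e^{x^\top y}$. An *$m$-feature map* is a pair of possibly random Borel functions $f,g:\mathcal B\to\mathbb R^m$, with estimate $\hat K(x,y)=f(x)^\top g(y)$. The coordinates may depend on each other arbitrarily. The map is *positive* if all coordinates are nonnegative, and *unbiased* if $\mathbb E\hat K=K$. As in Likhosherstov et al. (2022) and Otsuka et al. (2026), $f$ and $g$ may differ.

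Taking infima over unbiased positive $m$-feature maps, define
$$V_{\rm abs}(m)=\inf\sup_{x,y\in\mathcal B}\operatorname{Var}\hat K(x,y),\qquad V_{\rm rel}(m)=\inf\sup_{x,y\in\mathcal B}\frac{\operatorname{Var}\hat K(x,y)}{K(x,y)^2}.$$

A *context* is a finite nonempty list of keys $y_j\in\mathcal B$ with values $v_j\in[0,1]$. On a query $x\in\mathcal B$, softmax attention returns
$$o=\frac{\sum_jK(x,y_j)v_j}{\sum_jK(x,y_j)}.$$
Linear attention returns $\hat o$, the same expression with $\hat K$ in place of $K$. Let $m_{\rm all}(\varepsilon)$ be the least $m$ for which a deterministic positive map has positive denominators and $|\hat o-o|\le\varepsilon$ for every query and context.

### 3.2 Features from a Bridge

Suppose that $K(x,y)=\mathbb E_B[f_B(x)g_B(y)]$ for a random bridge $B$ and nonnegative scalars $f_B,g_B$. Averaging over $m$ independent bridges gives an unbiased positive $m$-feature map and divides the variance by $m$. This is the form of the Monte Carlo estimator of Che and Eysenbach (2025).

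The Performer is the case of a Gaussian bridge $w\sim\mathcal N(0,I_d)$. Its feature $h_w(x)=e^{w^\top x-\|x\|^2/2}$ satisfies
$$\mathbb E[h_w(x)h_w(y)]=e^{x^\top y},\qquad \mathbb E[h_w(x)^2h_w(y)^2]=e^{\|x\|^2+\|y\|^2+4x^\top y}.\tag{1}$$

### 3.3 Key Facts

Besides the inequalities of Hölder, Hoeffding and Bernstein, we use two published results.

**Fact 1** (Prékopa–Leindler; Prékopa, 1973). If $u,v,w\ge0$ are measurable on $\mathbb R^d$ and $u(x)v(y)\le w(\frac{x+y}2)^2$ for all $x,y$, then $\int u\int v\le(\int w)^2$.

**Fact 2** (Chen and Rubin, 1986). A chi-squared variable with $d$ degrees of freedom is at most $d$ with probability at least $1/2$.

## 4 Optimal Features by Integrating Out a Bridge

### 4.1 Marginalization with a Threshold Bridge

We first build a bridge for arbitrary representations in a real separable Hilbert space. Fix $\sigma\in(0,1)$ and $\tau\ge0$. The bridge has two independent parts.

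1. The first is a Gaussian projection $Z(\phi)=\sum_kw_k\phi_k$. The $w_k$ are independent circular complex Gaussians with $\mathbb E|w_k|^2=1$. For each $\phi$ the series converges almost surely, and we set it to zero where it diverges.
2. The second is a pair of anchors $(a,a')\in\mathbb C^2$ with density
$$q(a,a')=(3\pi)^{-2}e^{-T/3}\quad\text{on }\mathcal A=\{|a+a'|^2\ge2\tau\},\qquad T=|a|^2+|a'|^2-\tau .$$

To sample the anchors, let $|a+a'|^2/2-\tau$ and $|a-a'|^2/2$ be independent exponential variables of mean 3, and give $a+a'$ and $a-a'$ independent uniform phases.

The features measure how close each projection lands to its anchor:
$$f(\phi)=\frac{3e^{\tau/2+T/6}}{\sigma^2}e^{-|a-Z(\phi)|^2/\sigma^2},\qquad g(\phi')=\frac{3e^{\tau/2+T/6}}{\sigma^2}e^{-|a'-Z(\phi')|^2/\sigma^2}.\tag{2}$$

**Lemma 1.** *Let $\|\phi\|^2=\|\phi'\|^2=1-\sigma^2$, $r=\langle\phi,\phi'\rangle$, and $X=f(\phi)g(\phi')$. Then*
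$$\mathbb EX=\exp\Big(\frac{\tau r}{1+r}\Big),\qquad X\le9\sigma^{-4}e^{\tau+T/3},\qquad \mathbb E[Xe^{T/3}]\le3\,\mathbb EX.$$
*In particular, $\mathbb EX^2\le27\sigma^{-4}e^{\tau}\,\mathbb EX$.*

The second moment is at most a fixed multiple of the mean. In (1) it grows like the fourth power of the mean.

*Proof.* Let $\gamma(z)=(\pi\sigma^2)^{-1}e^{-|z|^2/\sigma^2}$. Then
$$X=e^\tau\,\frac{\gamma(a-Z(\phi))\,\gamma(a'-Z(\phi'))}{q(a,a')}.$$
Put $U=Z(\phi)+\xi$ and $V=Z(\phi')+\xi'$, where $\xi,\xi'$ are independent noises with density $\gamma$. The joint density of $(U,V)$ at $(a,a')$ is $\mathbb E_Z[\gamma(a-Z(\phi))\gamma(a'-Z(\phi'))]$.

Write $S=|U+V|^2/2$ and $D=|U-V|^2/2$, so that $S+D=|U|^2+|V|^2$. Integrating out the bridge gives, for every measurable $h\ge0$,
$$\mathbb E[Xh(T)]=e^\tau\,\mathbb E\big[\mathbf 1\{S\ge\tau\}\,h(S+D-\tau)\big].$$

The pair $(U,V)$ is circular Gaussian with unit variances and real covariance $r$. Hence $S$ and $D$ are independent exponential variables with means $1+r$ and $1-r$. Taking $h=1$ gives $\mathbb EX=e^{\tau-\tau/(1+r)}$.

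Given $S\ge\tau$, the excess $S-\tau$ is again exponential with mean $1+r$. Therefore
$$\frac{\mathbb E[Xe^{T/3}]}{\mathbb EX}=\frac1{(1-\frac{1+r}3)(1-\frac{1-r}3)}=\frac9{4-r^2}\le3.$$
The pointwise bound is immediate from (2). Multiplying it by $X$ and taking expectations gives the second-moment bound. ∎

### 4.2 Building Intuition via Indicator Features

The following heuristic predicts the three exponents. It is not used in the proofs.

Imagine that $f(x)g(y)$ equals $H$ when both inputs lie in a random subset of the sphere of measure $\alpha$, and equals zero otherwise. Unbiasedness at $x=y$ requires $H\alpha=e^\beta$. Two random inputs are nearly orthogonal, which requires $H\alpha^2\approx1$. Thus $H\approx e^{2\beta}$.

The second moment is $HK$. It equals $e^{3\beta}$ at equal inputs, and $e^{2\beta}$ at orthogonal inputs, where $K=1$. In high dimension the subset also contains nearly antipodal pairs. To be accurate on those, an average of $m$ features needs $H/m\lesssim e^{-\beta}$, that is, $m\gtrsim e^{3\beta}$.

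### 4.3 The 1–2–3 Law

Throughout, let $C_\beta=50(\beta+2)^2$.

**Theorem 1.** *Let $\beta\ge1$.*

*(a) For all $d$ and $m$,*
$$\frac{e^{3\beta-\beta^2/(2d)}}m-e^{2\beta}\ \le\ V_{\rm abs}(m)\ \le\ \frac{C_\beta e^{3\beta}}m.$$

*(b) For all $d$ and $m$,*
$$\frac{e^{2\beta-2\beta^2/d}}m-1\ \le\ V_{\rm rel}(m)\ \le\ \frac{C_\beta e^{2\beta}}m.$$
*This lower bound also holds for features of arbitrary sign.*

*(c) For $d\ge4\beta$ and $0<\varepsilon\le1/4$,*
$$\frac1{81}e^{3\beta-5\beta^2/d-6\beta/\sqrt d}\ \le\ m_{\rm all}(\varepsilon)\ \le\ \Big\lceil243\,C_\beta\,d\,\varepsilon^{-3}\log(1+12\beta/\varepsilon)\,e^{3\beta}\Big\rceil.$$

When queries and keys have coordinates of order one and scores are divided by $\sqrt d$, we have $\beta=\Theta(\sqrt d)$. The leading terms then agree up to polynomial factors. More generally, fix $\varepsilon$ and let $\beta\to\infty$ with $\beta=o(d)$. The theorem gives the following optimal feature counts.

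| Requirement | Positive features |
|---|---|
| Unbiased, standard deviation at most $\varepsilon\max K$ | $e^{(1+o(1))\beta}$ |
| Unbiased, standard deviation at most $\varepsilon K(x,y)$ | $e^{(2+o(1))\beta}$ |
| Attention error at most $\varepsilon$ on all contexts, if $\log d=o(\beta)$ | $e^{(3+o(1))\beta}$ |

Trigonometric features meet the first requirement with $O(\varepsilon^{-2})$ coordinates. Positivity therefore costs a factor $e^{(1+o(1))\beta}$ for absolute error, and nothing in the exponent for relative error.

We begin with the construction.

**Lemma 2.** *For every $\lambda\in[0,1]$ and every $d$, there is an unbiased positive one-feature map with*
$$\mathbb E\hat K(x,y)^2\le C_\beta\,e^{2\beta}K(x,y)^{1+3\lambda}\qquad\text{for all }x,y\in\mathcal B.$$

Averaging $m$ independent copies gives the upper bound in (a) when $\lambda=0$, and the upper bound in (b) when $\lambda=1/3$.

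*Proof.* Following Neyshabur and Srebro (2015), lift queries and keys to unit vectors in $\mathbb R^{d+2}$:
$$\bar x=\Big(\tfrac{x}{\sqrt\beta},\sqrt{1-\tfrac{\|x\|^2}\beta},0\Big),\qquad \bar y=\Big(\tfrac{y}{\sqrt\beta},0,\sqrt{1-\tfrac{\|y\|^2}\beta}\Big).$$
Their inner product is $s=x^\top y/\beta$. Set
$$c=2+\frac2\beta,\qquad\sigma^2=\frac2{\beta+2},\qquad\tau=c(1-\lambda)\beta,\qquad\phi(u)=\bigoplus_{j\ge1}c^{-j/2}u^{\otimes j}.$$
For a unit vector $u$ we have $\|\phi(u)\|^2=1/(c-1)=1-\sigma^2$. Moreover,
$$r=\langle\phi(\bar x),\phi(\bar y)\rangle=\sum_{j\ge1}(s/c)^j=\frac s{c-s},\qquad\text{so}\qquad\frac r{1+r}=\frac sc.$$

Apply Lemma 1 to $X=f(\phi(\bar x))g(\phi(\bar y))$. It gives $\mathbb EX=e^{\tau s/c}=K^{1-\lambda}$. Since $\tau\le2(1-\lambda)\beta+2$ and $27e^2/4<50$,
$$27\sigma^{-4}e^\tau\le C_\beta e^{2(1-\lambda)\beta}.\tag{3}$$
Hence $\mathbb EX^2\le C_\beta e^{2(1-\lambda)\beta}K^{1-\lambda}$.

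Finally, multiply the query feature by $h_w(\sqrt\lambda x)$ and the key feature by $h_w(\sqrt\lambda y)$, with $w$ independent of the bridge. By (1), the product of these two factors has mean $K^\lambda$ and second moment at most $e^{2\lambda\beta}K^{4\lambda}$. Multiplying the means, and then the second moments, proves the lemma. ∎

The lower bounds in (a) and (b) already hold on Boolean inputs.

**Lemma 3.** *Let $\nu$ be uniform on $\{\pm\sqrt{\beta/d}\}^d$. Every unbiased positive $m$-feature map satisfies*
$$\int\mathbb E\hat K(x,x)^2\,d\nu\ge\frac{e^{3\beta-\beta^2/(2d)}}m.\tag{4}$$
*Every unbiased $m$-feature map, positive or not, satisfies*
$$\max_{x,y\in\operatorname{supp}\nu}\frac{\mathbb E\hat K(x,y)^2}{K(x,y)^2}\ge\frac{e^{2\beta-2\beta^2/d}}m.\tag{5}$$

Subtracting the squared means completes (a) and (b).

*Proof.* On the support of $\nu$ we have $K(x,x)=e^\beta$. Also,
$$\iint K^t\,d\nu\,d\nu=\cosh(t\beta/d)^d\le e^{t^2\beta^2/(2d)}.\tag{6}$$

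For (4), fix a realization and put
$$A_i=\int f_i\,d\nu\int g_i\,d\nu,\qquad B_i=\int f_i^2g_i^2\,d\nu.$$
Hölder's inequality, followed by Cauchy–Schwarz, gives
$$\int f_ig_i\,d\nu\le\Big(\int\sqrt{f_ig_i}\,d\nu\Big)^{2/3}B_i^{1/3}\le(A_iB_i)^{1/3}.$$
Sum over $i$, take expectations, and apply Hölder's inequality with three exponents equal to 3. This yields
$$e^{3\beta}\le m\cdot\mathbb E\sum_iA_i\cdot\mathbb E\sum_iB_i.$$
By unbiasedness and (6), $\mathbb E\sum_iA_i=\iint K\le e^{\beta^2/(2d)}$. By positivity, $\sum_iB_i\le\int\hat K(x,x)^2d\nu$. This proves (4).

For (5), a square matrix $M$ of rank at most $m$ satisfies $(\operatorname{tr}M)^2\le m\|M\|_F^2$. Apply this to $\hat K$ on the support of $\nu$. With Jensen's inequality,
$$e^{2\beta}\le\mathbb E\Big(\int\hat K(x,x)\,d\nu\Big)^2\le m\iint\mathbb E\hat K^2\,d\nu\,d\nu.$$
Now use (6) with $t=2$. ∎

### 4.4 Extension to Attention on All Contexts

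Part (c) rests on two lemmas about uniform relative approximation, proved in Appendices A and B.

**Lemma 4.** *Let $d\ge4\beta$. If a deterministic positive $m$-feature map satisfies $K\le\hat K\le\Lambda K$ on $\mathcal B\times\mathcal B$, then*
$$m\ge\Lambda^{-2}e^{3\beta-5\beta^2/d-6\beta/\sqrt d}.$$

**Lemma 5.** *Let $0<\varepsilon\le1/4$, and let $m$ be the upper bound in Theorem 1(c). Some deterministic positive $m$-feature map satisfies $|\hat K-K|\le\varepsilon K$ on $\mathcal B\times\mathcal B$.*

*Proof of Theorem 1(c).* For nonzero nonnegative vectors $k,\hat k$, the triangle inequality gives
$$\Big\|\frac{\hat k}{\|\hat k\|_1}-\frac k{\|k\|_1}\Big\|_1\le\frac{2\|\hat k-k\|_1}{\|k\|_1}.$$
The values lie in $[0,1]$, so
$$|\hat o-o|\le\frac{\sum_j|\hat K(x,y_j)-K(x,y_j)|}{\sum_jK(x,y_j)}.\tag{7}$$
Lemma 5 now gives the upper bound.

For the lower bound, take a map with error at most $1/4$ on all contexts. Fix $x$ and let $\rho(y)=\hat K(x,y)/K(x,y)$. This is positive, because contexts with one key have positive denominators.

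Use $n$ copies of a key $y$ with value 1 and $n'$ copies of a key $y'$ with value 0. Let $nK(x,y)/(n'K(x,y'))\to1$. Then $o\to1/2$ and $\hat o\to\rho(y)/(\rho(y)+\rho(y'))$. It follows that $\rho(y)\le3\rho(y')$ for all $y,y'$.

Multiplying $f(x)$ by $3/\hat K(x,0)$ therefore gives a positive map with $K\le\hat K\le9K$. Apply Lemma 4 with $\Lambda=9$. ∎

## 5 A Practical Algorithm with Finite Representations

The representation $\phi$ in Lemma 2 is infinite-dimensional. Lemma 1 uses only its norms and inner products, so we can replace it by one random layer shared by all features.

Draw $t_1,\dots,t_M$ from the exponential distribution of rate $c-1$, and $\omega_1,\dots,\omega_M$ from $\mathcal N(0,I_{d+2})$, all independently. Identifying $\mathbb C^M$ with $\mathbb R^{2M}$, put
$$\psi(u)=\sqrt{\frac c{(c-1)M}}\Big(e^{i\sqrt{t_k}\,\omega_k^\top u}-e^{-t_k/2}\Big)_{k\le M},\qquad\tilde\phi(u)=\sqrt{1-\sigma^2}\,\frac{\psi(u)}{\|\psi(u)\|}.$$
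Use $\tilde\phi$ in place of $\phi$ in Lemma 2. Evaluating $m$ features at one input takes $O(Md+m(M+d))$ operations.

**Lemma 6.** *Fix $\varepsilon,\delta\in(0,1)$ and $n$ inputs, each a query or a key. A width $M=O(\beta^2\varepsilon^{-2}\log(2n/\delta))$ suffices for the following to hold with probability at least $1-\delta$ over $\psi$. For all query–key pairs among the inputs, a single feature satisfies*
$$e^{-\varepsilon}K\le\mathbb E[\hat K\mid\psi]\le e^\varepsilon K,\qquad\mathbb E[\hat K^2\mid\psi]\le e^\varepsilon C_\beta e^{2\beta}K^{1+3\lambda}.$$

*Proof.* For unit vectors $u,u'$ with inner product $s$,
$$\mathbb E\langle\psi(u),\psi(u')\rangle=c\int_0^\infty e^{-(c-1)t}\big(e^{-t(1-s)}-e^{-t}\big)dt=\frac s{c-s}=r.$$
This inner product is an average of $M$ independent terms in $[-8,8]$. Set $\eta=\varepsilon/(24\beta)$ and take $M\ge128\eta^{-2}\log(2n^2/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$ all $n^2$ inner products are within $\eta$ of their means. This includes the squared norms, whose mean is $1-\sigma^2\ge1/3$.

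On this event, $\|\psi(u)\|\|\psi(u')\|$ is within $\eta$ of $1-\sigma^2$. Normalizing thus changes each inner product by at most $\eta$, and $\tilde r=\langle\tilde\phi(u),\tilde\phi(u')\rangle$ satisfies $|\tilde r-r|\le2\eta$. Since $1+r\ge2/3$, $1+\tilde r\ge1/2$ and $\tau\le4\beta$,
$$\Big|\frac{\tau\tilde r}{1+\tilde r}-\frac{\tau r}{1+r}\Big|\le24\beta\eta=\varepsilon.$$
Apply Lemma 1 conditionally on $\psi$, and finish as in Lemma 2. ∎

## 6 Comparison with Existing Features

By (1), $m$ independent Performer features have worst-case variance $(e^{6\beta}-e^{2\beta})/m$ and worst-case relative variance $(e^{4\beta}-1)/m$. Both of our upper bounds are smaller once $\beta\ge4$. We now check that tuning and coupling these features does not change their exponents when $\beta=o(d)$.

The dense-exponential family of Likhosherstov et al. (2023) contains the features of FAVOR+, FAVOR++ and FAVOR#. Its parameters are a matrix $A\prec I/8$, diagonal without loss of generality, and two square matrices $B_1,B_2$. With $L_k=(I-4A)^{-1/2}B_k$, they are subject to $L_1^\top L_2=I$. Writing $\rho_l=1/(1-8A_{ll})$, the variance formula of that paper for one feature reads
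$$\log\frac{\mathbb E\hat K(x,y)^2}{K(x,y)^2}=\sum_{l=1}^d\Big[\log\frac{1+\rho_l}{2\sqrt{\rho_l}}+\rho_l(L_1x+L_2y)_l^2\Big].\tag{8}$$

**Lemma 7.** *Fix any such parameters and average $m$ features, coupled arbitrarily. At some $x=y$ with $\|x\|^2=\beta$, the relative variance is at least $e^{4\beta-32\beta^2/d}/m-1$.*

At that point $K^2=e^{2\beta}$, so the absolute exponent also remains 6.

*Proof.* Average (8) over $x=y$ uniform on the sphere. The $l$-th rows of $L_1$ and $L_2$ have inner product 1, so their sum has squared norm at least 4. The $l$-th summand therefore has mean at least
$$\log\frac{1+\rho_l}{2\sqrt{\rho_l}}+\frac{4\beta\rho_l}d.$$
If $\rho_l\ge1$, this is at least $4\beta/d$. If $\rho_l<1$, the logarithm equals $-\frac12\log\big(1-(\frac{1-\rho_l}{1+\rho_l})^2\big)\ge(1-\rho_l)^2/8$. Minimizing the resulting quadratic gives at least $4\beta/d-32\beta^2/d^2$.

Hence (8) is at least $4\beta-32\beta^2/d$ at some $x=y$. All cross terms between features are nonnegative, so averaging divides the second moment by at most $m$. ∎

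## 7 Conclusion

We have determined the optimal exponents for positive linearizations of the softmax kernel in high dimension, under three criteria. One threshold bridge underlies all three upper bounds. The lower bounds apply to every positive feature map, so no further design can improve these exponents.

**Limitations.** Polynomial factors remain between our bounds. When $\beta$ is comparable to $d$ or larger, the exponents need not match, and tuned exponential features can do better than our dimension-free bounds. The fast version in Section 5 has a small multiplicative bias. For one context fixed in advance, (7) and Theorem 1(b) show that $\lceil C_\beta e^{2\beta}/\varepsilon^2\rceil$ features give $\mathbb E|\hat o-o|\le\varepsilon$, but we do not claim that this count is optimal. We have not tested the features in trained models.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
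- M. Aumüller, T. Christiani, R. Pagh, F. Silvestri. Distance-sensitive hashing. *PODS*, 2018.
- A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.
- Y. Che, B. Eysenbach. The "law" of the unconscious contrastive learner: probabilistic alignment of unpaired modalities. *ICLR*, 2025.
- J. Chen, H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 1986.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- K. Choromanski et al. Hybrid random features. *ICLR*, 2022.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. *ICML*, 2020.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
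- V. Likhosherstov et al. Chefs' random tables: non-trigonometric random features. *NeurIPS*, 2022.
- V. Likhosherstov et al. FAVOR#: sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- B. Neyshabur, N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
- H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi, M. Motomura. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- I. Reid, K. Choromanski, V. Likhosherstov, A. Weller. Simplex random features. *ICML*, 2023.
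- L. Sernau, S. Bonacina, R. Saurous. All random features representations are equivalent. arXiv:2406.18802, 2024.
- L. Yu. Exact common information and exact channel synthesis for correlated Gaussian sources. arXiv:2608.26012, 2026.
- L. Yu, V. Tan. On exact and ∞-Rényi common informations. *IEEE Trans. Inf. Theory*, 2020.

## A An Impossibility Result for Small Positive Maps

*Proof of Lemma 4.* Let $p=d/(2\beta)\ge2$. Let $\mu$ be the probability measure with density proportional to $e^{-p\|x\|^2}$ on $\mathcal B$. It is $\mathcal N(0,\frac\beta dI)$ conditioned on $\mathcal B$. All function norms below refer to $\mu$.

Put $F_i(x)=f_i(x)e^{\|x\|^2/2}$ and $G_i(y)=g_i(y)e^{\|y\|^2/2}$. The hypothesis becomes
$$e^{\|x+y\|^2/2}\le\sum_iF_i(x)G_i(y)\le\Lambda e^{\|x+y\|^2/2}.\tag{9}$$

*Step 1: each feature is small.* By positivity, each summand obeys the upper bound in (9). Define
$$u(x)=F_i(x)^pe^{-p\|x\|^2},\qquad v(y)=G_i(-y)^pe^{-p\|y\|^2},\qquad w(z)=\Lambda^{p/2}e^{-p\|z\|^2}$$
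on $\mathcal B$, and set them to zero elsewhere. For $x,y\in\mathcal B$, the midpoint lies in $\mathcal B$, and the parallelogram identity gives
$$u(x)v(y)\le\Lambda^pe^{p\|x-y\|^2/2-p\|x\|^2-p\|y\|^2}=w\big(\tfrac{x+y}2\big)^2.$$
By Fact 1 and the symmetry of $\mu$,
$$\|F_i\|_p\|G_i\|_p\le\Lambda.\tag{10}$$

*Step 2: the total mass is small.* For $\zeta$ uniform on the unit sphere,
$$\mathbb E\zeta_1^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k},$$
so $\mathbb Ee^{t\zeta_1}\le e^{t^2/(2d)}$. Since $\mu$ is rotation invariant and supported on $\mathcal B$, (9) gives
$$\sum_i\|F_i\|_1\|G_i\|_1\le\Lambda e^\beta\iint e^{x^\top y}\,d\mu\,d\mu\le\Lambda e^{\beta+\beta^2/(2d)}.\tag{11}$$

*Step 3: the diagonal is large.* For $Q\sim\chi_d^2$ we have $\mathbb E(d-Q)_+=\frac12\mathbb E|Q-d|\le\frac12\sqrt{2d}$. Fact 2 then gives $\mathbb E[Q\mid Q\le d]\ge d-\sqrt{2d}$. By (9) and Jensen's inequality,
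$$\sum_i\int F_iG_i\,d\mu\ge\int e^{2\|x\|^2}d\mu\ge e^{2\beta(1-\sqrt{2/d})}.\tag{12}$$

*Step 4: interpolation.* Let $\theta=(p-2)/(2p-2)$, so that $\frac12=\theta+\frac{1-\theta}p$ and $\|F\|_2\le\|F\|_1^\theta\|F\|_p^{1-\theta}$. By Cauchy–Schwarz, (10), concavity and (11),
$$\sum_i\int F_iG_i\,d\mu\le\Lambda^{1-\theta}\sum_i\big(\|F_i\|_1\|G_i\|_1\big)^\theta\le(m\Lambda)^{1-\theta}\big(\Lambda e^{\beta+\beta^2/(2d)}\big)^\theta.$$
Combine this with (12). Since $1/(1-\theta)=2-2/p$ and $\theta/(1-\theta)=1-2/p$,
$$\begin{aligned}\log m&\ge\Big(4-\frac4p\Big)\beta\Big(1-\sqrt{\tfrac2d}\Big)-\Big(1-\frac2p\Big)\Big(\beta+\frac{\beta^2}{2d}\Big)-2\log\Lambda\\&\ge3\beta-\frac{2\beta}p-\frac{\beta^2}{2d}-\frac{4\sqrt2\,\beta}{\sqrt d}-2\log\Lambda.\end{aligned}$$
Finally, $2\beta/p=4\beta^2/d$ and $4\sqrt2<6$. ∎

## B One Feature Map for All Inputs

*Proof of Lemma 5.* Put $\delta=\varepsilon/3$. Take the features of Lemma 2 with $\lambda=0$, and set both to zero when $e^{T/3}>3/\delta$. This event depends only on the bridge. Call the resulting product $X'$.

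By Lemma 1, the discarded part of the mean is at most $\frac\delta3\mathbb E[Xe^{T/3}]\le\delta K$. Using also the pointwise bound in Lemma 1, (3), and $K\ge e^{-\beta}$, we obtain
$$1-\delta\le\mathbb E[X'/K]\le1,\qquad0\le X'/K\le H:=C_\beta e^{3\beta}/\delta.$$
In particular $\operatorname{Var}(X'/K)\le H$. By Bernstein's inequality, an average of $m$ independent copies of $X'/K$ deviates from its mean by more than $\delta$ with probability at most $2e^{-m\delta^2/(3H)}$.

Choose a $\delta/(2\sqrt\beta)$-net inside $\mathcal B$ with at most $(1+4\beta/\delta)^d$ points. Our choice of $m$ satisfies
$$m\ge9Hd\,\delta^{-2}\log(1+4\beta/\delta).$$
A union bound over pairs of net points gives failure probability at most $2(1+4\beta/\delta)^{-d}<1$. Hence some realization has $1-2\delta\le\hat K/K\le1+\delta$ on all such pairs.

Fix this realization, and extend the features to $\mathcal B$ by rounding each input to its nearest net point, breaking ties in a fixed order. Rounding changes $x^\top y$ by at most $\delta$. Therefore, on all of $\mathcal B\times\mathcal B$,
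$$1-\varepsilon\le(1-2\delta)e^{-\delta}\le\hat K/K\le(1+\delta)e^\delta\le1+\varepsilon.\qquad∎$$
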